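# A Short Proof of the Error Bound for Sparse Polynomial Chaos with Correlated Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Zhang justified an $\ell_0$ solver for polynomial chaos expansions by a bound on its coefficient error. The bound assumes only a restricted isometry property (RIP) of order $2s$ with any constant below one. As printed, it is false, because its constants contain incorrect powers of the sample size $m$. We prove it with these powers corrected, under the same hypothesis and with smaller remaining factors. The proof splits the error vector once, then uses the Cauchy–Schwarz and arithmetic–geometric mean inequalities. It invokes no result from compressed sensing. An explicit example shows that the corrected powers of $m$ are the best possible. We also repair the accompanying sampling condition and sharpen the surrogate error bound to an identity.

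## I. Introduction

Fabricated circuits never match their nominal designs, and the deviations of different devices are often correlated. Polynomial chaos describes the effect of these deviations by expanding a circuit's output in orthonormal polynomials. With many parameters, the unknown coefficients outnumber the simulations one can afford, so a sparse expansion is sought.

Cui and Zhang [1] developed this approach for non-Gaussian correlated parameters. Their central guarantee is the coefficient error bound [1, Thm. 3]. A sampling condition [1, Thm. 2] supplies its hypothesis, and [1, Thm. 4] transfers it to the surrogate model.

Several neighboring results are known. Cohen, Dahmen and DeVore [2] reduced stable recovery to estimates on the error outside its $2s$ largest entries. Bourrier *et al.* [3] and Keriven and Gribonval [4] analyzed ideal decoders by the triangle inequality. That argument is short, but it cannot reach the constant sought in [1] (see Section II-B). Sun [5] allows any RIP constant below one, but measures the tail beyond half the RIP order, so a direct application here would require order $4s$. The sharp $\ell_1$ theory of Cai and Zhang [6] needs a constant below $1/\sqrt2$ at order $2s$. We know of no earlier valid proof at the strength of [1, Thm. 3].

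**Contributions.** This paper gives a self-contained analysis of the solver.

- We prove the coefficient error bound in three short steps. The proof dispenses with the Needell–Tropp inequality [7, Prop. 3.5] cited in [1]. It also avoids the usual substitutes, which decompose a vector into sorted blocks or into a convex combination of sparse vectors.
- We show that Theorems 2 and 3 of [1] fail as printed. We weaken them only in their dependence on $m$ and on the number of basis functions, where our examples force a change.

## II. Preliminary

### A. Sparse Polynomial Chaos

Let $\boldsymbol\xi\in\mathbb R^d$ be a random vector. Let $\Psi_1=1,\Psi_2,\dots,\Psi_n$ be a basis of the polynomials of degree at most $p$, with $\mathbb E[\Psi_i\Psi_j]=\delta_{ij}$. Sample points $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ define the matrix $\Phi_{\ell j}=\Psi_j(\boldsymbol\xi_\ell)$. Given data $\mathbf y=\boldsymbol\Phi\mathbf c+\mathbf e$, the solver returns

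$$
\mathbf c^*\in\arg\min_{\|\mathbf x\|_0\le s}\|\boldsymbol\Phi\mathbf x-\mathbf y\|_2. \tag{1}
$$

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We write $\mathbf c_s$ for the vector that keeps $s$ entries of $\mathbf c$ of largest magnitude and sets the rest to zero. For $0<\kappa<1$, the matrix $\boldsymbol\Phi$ has the *$(k,\kappa)$-RIP* if every $k$-sparse $\mathbf x$ satisfies

$$
(1-\kappa)\|\mathbf x\|_2^2\le \tfrac1m\|\boldsymbol\Phi\mathbf x\|_2^2\le(1+\kappa)\|\mathbf x\|_2^2. \tag{2}
$$

### B. Existing Error Bounds

Assume the $(2s,\kappa)$-RIP and put $\epsilon=\|\boldsymbol\Phi\mathbf c^*-\mathbf y\|_2$. The bound of [1, Thm. 3] is

$$
\|\mathbf c-\mathbf c^*\|_2\le\alpha_0\|\mathbf c-\mathbf c_s\|_1+\alpha_1(\|\mathbf e\|_2+\epsilon), \tag{3}
$$

with the printed constants

$$
\alpha_0=1+\frac{1.7071\sqrt{1+\kappa}}{m(1-\kappa)\sqrt s},\qquad \alpha_1=\frac1{m(1-\kappa)}. \tag{4}
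$$

The argument in [1], like that in [4], applies the RIP to $\mathbf c_s-\mathbf c^*$. Correctly normalized, this gives

$$
\|\mathbf c-\mathbf c^*\|_2\le\|\mathbf c-\mathbf c_s\|_2+\frac{\|\boldsymbol\Phi(\mathbf c-\mathbf c_s)\|_2+\|\mathbf e\|_2+\epsilon}{\sqrt{m(1-\kappa)}}. \tag{5}
$$

There are two obstacles to passing from (5) to (4).

- The factors $1/m$ come from a normalization error. Section IV-A shows that neither can be kept.
- The factor $1/\sqrt s$ comes from using $\|\mathbf c-\mathbf c_s\|_2\le\|\mathbf c-\mathbf c_s\|_1/\sqrt s$. For $s>1$ this fails when $\mathbf c-\mathbf c_s$ has exactly one nonzero entry.

For such a vector, the right side of (5) is at least $2\|\mathbf c-\mathbf c_s\|_1$. So no termwise estimate of (5) gives $\alpha_0<2$, whereas the claimed $\alpha_0$ tends to $1$ as $s$ grows. We will instead apply the RIP to the largest entries of the error itself.

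## III. The Sparse Solver: What Can Be Guaranteed?

### A. Sampling Conditions for the RIP

We begin with the number of samples needed for (2).

**Theorem 1 (Sampling condition).** *Let the samples be independent, and suppose that for all $i,j,\ell$ and all real $\lambda$,*

$$
\mathbb E\exp\big(\lambda(\Psi_i(\boldsymbol\xi_\ell)\Psi_j(\boldsymbol\xi_\ell)-\delta_{ij})\big)\le e^{\sigma^2\lambda^2/2}.
$$

*Let $0<\eta<1$.*

*(i) If $m\ge2\log(2/\eta)\,s^2\sigma^2/\kappa^2$, then each fixed $s$-sparse $\mathbf x$ satisfies (2) with probability at least $1-\eta$.*

*(ii) If $m\ge2\log(n(n+1)/\eta)\,s^2\sigma^2/\kappa^2$, then $\boldsymbol\Phi$ has the $(s,\kappa)$-RIP with probability at least $1-\eta$.*

*Proof:* Given in Appendix A.

Theorem 2 of [1] asserts the conclusion of (ii) from the sample size of (i), but its proof omits a union bound. Section IV-B shows that a logarithmic dependence on $n$ is necessary. Part (ii) is the standard coherence argument.

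### B. Coefficient and Surrogate Errors

The main result is deterministic. It covers every $s$-sparse vector, so it also applies when (1) is solved only approximately.

**Theorem 2 (Coefficient error).** *Let $\boldsymbol\Phi$ have the $(2s,\kappa)$-RIP for some $0<\kappa<1$, and let $\mathbf y=\boldsymbol\Phi\mathbf c+\mathbf e$. Then every $s$-sparse $\mathbf c^*$, with $\epsilon=\|\boldsymbol\Phi\mathbf c^*-\mathbf y\|_2$, satisfies (3) with*

$$
\alpha_0=\sqrt{1-\kappa}+\frac{\kappa+\sqrt{1+\kappa}}{(1-\kappa)\sqrt{2s}},\qquad
\alpha_1=\sqrt{\frac{1+\kappa}{m(1-\kappa)}}. \tag{6}
$$

*Proof:* Given in Appendix B.

Since $\kappa\le\sqrt{1+\kappa}$ and $\sqrt{1-\kappa^2}\le1$, these constants obey

$$
\alpha_0\le1+\frac{\sqrt2\,\sqrt{1+\kappa}}{(1-\kappa)\sqrt s},\qquad \alpha_1\le\frac1{\sqrt m\,(1-\kappa)}.
$$

As $\sqrt2<1.7071$, the statement of [1, Thm. 3] follows for all $s$ and $\kappa$ once the $m$ in (4) is replaced by $1$ in $\alpha_0$ and by $\sqrt m$ in $\alpha_1$.

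Next let $y(\boldsymbol\xi)$ be a square-integrable output with coefficients $c_j=\mathbb E[y\Psi_j]$. Its projection is $y_p=\sum_jc_j\Psi_j$, and the computed surrogate is $y^*=\sum_jc_j^*\Psi_j$. For functions, write $\|f\|_2^2=\mathbb E[f^2]$.

**Theorem 3 (Surrogate error).** *For every $\mathbf c^*\in\mathbb R^n$,*

$$
\|y-y^*\|_2^2=\|\mathbf c-\mathbf c^*\|_2^2+\|y-y_p\|_2^2 .
$$

*Proof:* Given in Appendix C.

In particular, $\|y-y^*\|_2\le\|\mathbf c-\mathbf c^*\|_2+\|y-y_p\|_2$, which is [1, Thm. 4]. Theorem 2 controls the first term, with $\mathbf e$ consisting of the simulation noise plus the sampled values of $y-y_p$.

## IV. Examples

The following exact examples show that our changes to the statements of [1] are necessary. They are not used in the proofs. Both take $p=1$ and parameters with zero mean and identity covariance, so the basis consists of $1$ and the $d$ coordinates.

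### A. Simplex Design ($2s$ Parameters)

Let $\boldsymbol\xi$ have a positive density on $\mathbb R^{2s}$, so that $n=2s+1$, and let $m\ge2s$. Choose $n$ vectors of length $\sqrt m$ in $\mathbb R^m$ that form a regular simplex centered at the origin. Rotate them so that the first is the all-ones vector, and take them as the columns of $\boldsymbol\Phi$. The last $2s$ entries of each row specify a sample point.

The columns sum to zero. The Gram matrix of any $2s$ columns of $\boldsymbol\Phi/\sqrt m$ has unit diagonal and off-diagonal entries $-\frac1{2s}$. Its eigenvalues are $\frac1{2s}$ and $1+\frac1{2s}$, so the $(2s,\kappa)$-RIP holds with $\kappa=1-\frac1{2s}$.

*The constant $\alpha_0$.* Let $\mathbf c$ consist of $s+1$ ones followed by $s$ zeros, and let $\mathbf e=\mathbf 0$. Then $\mathbf c^*=\mathbf c-\mathbf 1$ is $s$-sparse and solves (1) with $\epsilon=0$. Since $\|\mathbf c-\mathbf c_s\|_1=1$, the bound (3) forces

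$$
\alpha_0\ge\sqrt{2s+1}\qquad\text{for every }m\ge2s.
$$

For $s=1$ and $m=6$, formula (4) gives $\alpha_0<1.70<\sqrt3$, so the printed bound fails. Letting $m\to\infty$ rules out every positive power of $m$ in that denominator.

*The constant $\alpha_1$.* Let $\mathbf h=(1,\dots,1,0)^T$, so that $\|\mathbf h\|_2=\sqrt{2s}$ and $\|\boldsymbol\Phi\mathbf h\|_2=\sqrt m$. Write $\mathbf h=\mathbf c-\mathbf c^*$ with both vectors $s$-sparse, and set $\mathbf e=-\boldsymbol\Phi\mathbf h$. Again $\mathbf c^*$ solves (1) with $\epsilon=0$, and (3) forces

$$
\alpha_1\ge\sqrt{2s/m}=\frac1{\sqrt{m(1-\kappa)}}.
$$

On this family, the constants (6) are within factors $3$ and $\sqrt2$, respectively, of these lower bounds.

### B. Uniform Variations ($d$ Parameters)

Let the samples be independent and uniform on $[-\sqrt3,\sqrt3]^d$, and let $\kappa=2/3$. Every product $\Psi_i\Psi_j$ lies in $[-3,3]$. By Hoeffding's lemma, the hypothesis of Theorem 1 holds with $\sigma=3$ for all $d$.

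With probability $3^{-m}$, all entries of a given nonconstant column have magnitude below $1/\sqrt3$. The corresponding coordinate vector then violates (2). These $d$ events are independent, so the RIP holds with probability at most $(1-3^{-m})^d$. Success with probability $1/2$ therefore requires $m>\log_3d$. This contradicts the dimension-free sample size of [1, Thm. 2].

## V. Conclusion

The coefficient error bound of Cui and Zhang holds for every RIP constant below one, including its $1/\sqrt s$ factor, once its powers of $m$ are corrected. Splitting the error at its own $2s$ largest entries reduces the proof to elementary inequalities. With the repaired sampling condition and the surrogate identity, this completes the error analysis of the solver.

## Appendix A: Proof of Theorem 1

Put $\mathbf Z=\frac1m\boldsymbol\Phi^T\boldsymbol\Phi-\mathbf I$. By independence, every variable $X=aZ_{ij}$ with $|a|\le s$ satisfies

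$$
\mathbb E e^{\lambda X}\le e^{s^2\sigma^2\lambda^2/(2m)}\qquad(\lambda\in\mathbb R).
$$

By convexity of the exponential, so does every convex combination $X$ of such variables. Markov's inequality with $\lambda=\pm m\kappa/(s^2\sigma^2)$ gives

$$
\mathbb P(|X|>\kappa)\le2e^{-m\kappa^2/(2s^2\sigma^2)}. \tag{7}
$$

For an $s$-sparse unit vector $\mathbf x$, we have $L:=\|\mathbf x\|_1^2\le s$. The quantity $\mathbf x^T\mathbf Z\mathbf x$ is a convex combination of the variables $\pm LZ_{ij}$, with weights $|x_ix_j|/L$. Thus (7) proves (i).

The same representation gives $|\mathbf x^T\mathbf Z\mathbf x|\le\max_{i\le j}|sZ_{ij}|$ for all such $\mathbf x$. Summing (7) over these $n(n+1)/2$ variables proves (ii). ∎

## Appendix B: Proof of Theorem 2

Write $k=2s$, $\mathbf A=\boldsymbol\Phi/\sqrt m$, $\beta=\sqrt{1+\kappa}$ and $\gamma=\sqrt{1-\kappa}$. Set

$$
\mathbf h=\mathbf c-\mathbf c^*,\qquad t=\|\mathbf c-\mathbf c_s\|_1,\qquad b=\frac t{\sqrt k},\qquad r=\|\mathbf A\mathbf h\|_2\le\frac{\|\mathbf e\|_2+\epsilon}{\sqrt m}.
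$$

**Step 1: Split the error.** Let $\mathbf u$ keep the $k$ entries of $\mathbf h$ of largest magnitude (all of them if $n\le k$). Put $\mathbf v=\mathbf h-\mathbf u$ and $N=\|\mathbf u\|_2+b$. In the $\ell_1$ norm, $\mathbf u$ is at least as close to $\mathbf h$ as the $k$-sparse vector $\mathbf c_s-\mathbf c^*$ is. Hence

$$
\|\mathbf v\|_1\le t\le\sqrt k\,N,\qquad\|\mathbf v\|_\infty\le\frac{\|\mathbf u\|_2}{\sqrt k}\le\frac N{\sqrt k}. \tag{8}
$$

It follows that $\|\mathbf h\|_2^2\le\|\mathbf u\|_2^2+b\|\mathbf u\|_2\le N^2$, so it suffices to bound $N$.

**Step 2: Bound $\mathbf A\mathbf v$.** Choose a unit vector $\mathbf z$ with $\mathbf z^T\mathbf A\mathbf v=\|\mathbf A\mathbf v\|_2$, and put $\mathbf g=\mathbf A^T\mathbf z$. By (2), every submatrix formed by at most $k$ columns of $\mathbf A$ has operator norm at most $\beta$. So any $k$ or fewer of the numbers $g_j^2$ sum to at most $\beta^2$.

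By (8), the weights $\sqrt k\,|v_j|$ are each at most $N$ and total at most $kN$. Under these constraints, a weighted sum of the $g_j^2$ is largest when weight $N$ is placed on each of the $k$ largest. Therefore $\sum_j|v_j|g_j^2\le\beta^2N/\sqrt k$, and Cauchy–Schwarz gives

$$
\|\mathbf A\mathbf v\|_2^2=(\mathbf g^T\mathbf v)^2\le\|\mathbf v\|_1\sum_j|v_j|g_j^2\le\beta^2bN .
$$

Also $\mathbf g^T\mathbf v\le\beta t$, because every $|g_j|\le\beta$. Thus $w:=\|\mathbf A\mathbf v\|_2/\beta$ satisfies both $w\le t$ and $w\le\sqrt{bN}$.

**Step 3: Solve for $N$.** Since $\mathbf u$ is $k$-sparse, (2) gives

$$
\gamma(N-b)\le\|\mathbf A\mathbf u\|_2\le r+\beta w.
$$

Multiply by $\beta/\gamma$ and use $\beta^2=\gamma^2+2\kappa$:

$$
\begin{aligned}
\beta(N-b)&\le\frac\beta\gamma r+\gamma w+\frac{2\kappa}\gamma w
\;\le\;\frac\beta\gamma r+\gamma t+\frac{2\kappa}\gamma\sqrt{bN}\\
&\le\frac\beta\gamma r+\gamma t+(\beta-1)N+\frac{\kappa(\beta+1)}{\gamma^2}\,b .
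\end{aligned}
$$

The last line is the arithmetic–geometric mean inequality, since $(\beta-1)(\beta+1)=\kappa$. Collecting terms and using $\gamma^2+\kappa=1$, we obtain

$$
\|\mathbf h\|_2\le N\le\frac\beta\gamma r+\gamma t+\frac{\beta+\kappa}{\gamma^2}\,b .
$$

This gives (3) with the constants (6). ∎

*Remark.* The reduction in Step 1 follows [2]. The estimate $w\le\sqrt{bN}$ could also be deduced from the convex sparse decomposition of Cai and Zhang [6, Lemma 1.1] and Xu and Xu [8, Thm. 2.1], which they prove by induction. Step 2 replaces that construction with a dual argument, in the spirit of the duality for the $k$-support norm [9]. A quantity like $N$, bounded through a quadratic inequality, also appears in [6].

## Appendix C: Proof of Theorem 3

The function $y-y_p$ is orthogonal to every $\Psi_j$, and the $\Psi_j$ are orthonormal. Apply Pythagoras' theorem to

$$
y-y^*=(y-y_p)+\sum_j(c_j-c_j^*)\Psi_j. \qquad ∎
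$$

## References

[1] C. Cui and Z. Zhang, "High-dimensional uncertainty quantification of electronic and photonic IC with non-Gaussian correlated process variations," arXiv:1902.00004, 2019. Theorem numbers and constants refer to the arXiv text.

[2] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 211–231, 2009.

[3] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, and R. Gribonval, "Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7928–7946, 2014.

[4] N. Keriven and R. Gribonval, "Instance optimal decoding and the restricted isometry property," arXiv:1802.09905, 2018.

[5] Q. Sun, "Sparse approximation property and stable recovery of sparse signals from noisy measurements," arXiv:1107.5203, 2011.

[6] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," arXiv:1306.1154, 2013.

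[7] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

[8] G. Xu and Z. Xu, "On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals," arXiv:1305.6021, 2013.

[9] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," in *Advances in Neural Information Processing Systems*, vol. 25, 2012.
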